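# Collision Tracking: Optimal Trade-offs among Noise, Heterogeneity, and Memory under Random Client Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, a server repeatedly contacts a random client and receives a noisy gradient at the current model. SGD slows down in this setting when the clients hold different data. Methods that store one correction vector per client remove the slowdown, but their rates do not match the known lower bounds, and they need memory for all $n$ clients. We determine the optimal complexity for smooth non-convex objectives, up to logarithmic factors, as a joint function of the noise $\sigma$, the heterogeneity $\zeta$, and the memory. With unrestricted memory and heterogeneity, an $\varepsilon$-stationary point costs $\tilde\Theta\big(L\Delta(\sigma^2\varepsilon^{-4}+\sqrt{n\sigma}\,\varepsilon^{-5/2}+\sqrt n\,\varepsilon^{-2})\big)$ gradients, which improves both the known upper bound and the known lower bound polynomially. With memory for $m$ vectors and large heterogeneity, the noise term is multiplied by $n/m$, until averaging over all clients becomes cheaper. The upper bound is attained by a new method, Collision Tracking. The lower bound holds for arbitrary randomized algorithms whose memory is measured in bits.

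## 1 Introduction

Many learning problems ask to minimize the average of $n$ functions, each held by a different client. Often the server cannot choose which client responds next. In the basic protocol, a uniformly random client receives a model and returns one stochastic gradient.

This gradient has two sources of error: the noise $\sigma^2$ inside a client and the heterogeneity $\zeta^2$ between clients. SGD pays for their sum. However, heterogeneity can be cancelled, because a client's gradient at a nearby point predicts its present one. SAGA (Defazio et al., 2014), SCAFFOLD (Karimireddy et al., 2020), and FedVARP (Jhunjhunwala et al., 2022) exploit this by keeping a past gradient of every client.

Two questions remain. The first concerns the rate. In units of $L\Delta/\varepsilon^2$, the best heterogeneity-independent guarantee that we know for this protocol is $\sigma^2/\varepsilon^2+n^{2/3}$, while the known lower bounds give $\sigma^2/\varepsilon^2+\sqrt n$. The second concerns memory. A table of $n$ gradients is expensive, which has motivated smaller tables (Jhunjhunwala et al., 2022) and the study of momentum as a substitute (Cheng et al., 2024; Zaccone et al., 2025). It is unclear how much heterogeneity a given amount of memory can cancel when gradients are noisy.

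In this work, we answer both questions. Define

$$S:=1+\frac{\sigma^2}{\varepsilon^2},\qquad N:=\min\Big\{n,\;1+\frac{\zeta^2}{\varepsilon^2}\Big\},$$

$$\tau(m):=S+\min\Big\{N,\;\sqrt n\,S^{1/4}+\frac{nS}{m}+\sqrt{\frac{nN}{m}}\Big\}.\tag{1}$$

We propose **Collision Tracking**, which stores $O(m)$ vectors and uses $\tilde O(\tau(m)L\Delta/\varepsilon^2)$ gradients. We then prove that no algorithm with this much memory does better by more than logarithmic factors. Table 1 compares these results with earlier ones.

**Table 1:** Number of gradients divided by $L\Delta/\varepsilon^2$. Logarithms and initialization costs are omitted. Heterogeneity is unrestricted unless $\zeta$ or $N$ appears.

| | Gradients per visit | Stored vectors | Bound |
|---|---|---|---|
| SGD (Ghadimi & Lan, 2013) | 1 | $O(1)$ | $O(S+\zeta^2/\varepsilon^2)$ |
| SAGA, $\sigma=0$ (Reddi et al., 2016) | 1 | $O(n)$ | $O(n^{2/3})$ |
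| SCAFFOLD, one local step (Karimireddy et al., 2020) | 1 | $O(n)$ | $O(S+n^{2/3})$ |
| SPIDER, $\sigma=0$ (Fang et al., 2018) | 2 | $O(1)$ | $O(\sqrt n)$ |
| Arjevani et al. (2023); Peng et al. (2026) | any | any | $\Omega(S+\sqrt n)$ |
| **This work** | 1 | at least $n$ | $\Theta(S+\sqrt n\,S^{1/4})$ |
| **This work** | 1 | $m$ | $\Theta(\tau(m))$, for every $\zeta$ |

## 2 Preliminaries and Related Work

### 2.1 Learning with Random Client Sampling

We minimize $f:=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. An *algorithm with $M$ bits of memory* has a state in $\{0,1\}^M$. Step $t$ proceeds as follows.

1. A client $i_t$ is drawn uniformly from $[n]$, independently of the past.
2. The algorithm computes a query point from its state.
3. It receives one stochastic gradient of $f_{i_t}$ at this point.
4. It computes its next state from its present state and this response.

After $T$ steps, it computes an output $\hat x$ from its state. All of these maps are arbitrary measurable functions. They may also depend, free of charge, on a random seed and on all indices drawn so far, including the current one. We write $M=\infty$ when the whole history may be kept. Correction vectors count toward $M$ wherever they are physically stored. The algorithm *succeeds* if $\|\nabla f(\hat x)\|\le\varepsilon$.

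### 2.2 Variance Reduction

For noiseless non-convex finite sums, SAGA has cost $n^{2/3}$ in the units of Table 1 (Reddi et al., 2016). SCAFFOLD and its momentum variant (Cheng et al., 2024) keep this term when noise is present. SPIDER (Fang et al., 2018) and nested variance reduction (Zhou et al., 2018) reach $\tilde O(\sqrt n)$ by evaluating each sampled function at two points. Our method uses the nested reference points of Zhou et al., but must obtain its gradient differences from separate visits of a client.

### 2.3 Lower Bounds

Our construction uses a chain of hidden directions together with a random rotation and a clipping map, as introduced by Carmon et al. (2020) and used for stochastic oracles by Arjevani et al. (2023). Peng et al. (2026) proved the $\sqrt n$ bound for individually smooth functions by spreading a weak signal over all components. One of our perturbations is a Gaussian form of this idea. Arjevani et al. (2020) studied random sampling with hidden indices, whereas our indices are visible.

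Memory lower bounds are known for linear regression (Sharan et al., 2019) and non-smooth convex optimization (Marsden et al., 2022). Zaccone et al. (2025) showed that classical momentum does not remove heterogeneity under cyclic participation. Their result concerns specific update rules.

## 3 Proposed Method

### 3.1 Setup

**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** The response $G$ of client $i$ at $x$ uses fresh randomness and satisfies $\mathbb E G=\nabla f_i(x)$ and $\mathbb E\|G-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 4.** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

The algorithm knows these parameters. We allow $\zeta=\infty$, which removes Assumption 4. In the theorems and proofs, $\tilde O$ hides powers of $\log(2n)$, and $c,C>0$ are universal constants that may change between occurrences.

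### 3.2 Collision Tracking

A *table* holds the responses $y_i$ of $q$ random clients at a reference point, and an estimate $V$ of $\nabla f$ at that point. When one of these clients is sampled again at a later point $x_r$, we obtain a gradient difference. From $b$ such collisions, with clients $i_1,\dots,i_b$ and responses $G_1,\dots,G_b$, we compute

$$v_r=V+\frac1b\sum_{l=1}^b(G_l-y_{i_l}),\qquad x_{r+1}=x_r-\eta\frac{v_r}{\|v_r\|}.\tag{2}$$

We keep logarithmically many tables and refresh them at different periods. Two features make the method optimal under noise.

First, the most frequently refreshed table is reused for up to about $\sqrt S$ iterations. Until then, the error from its age is no larger than the noise. Its cost per iteration is about $q/\sqrt S$ for filling and $nS/q$ for waiting. Balancing the two under $q\le m$ gives $\sqrt nS^{1/4}+nS/m$.

Second, reuse makes the iterates depend on which clients are in the table, and this would bias (2). We remove the bias by a rejection rule under which the accepted clients are exactly i.i.d. uniform on $[n]$. The pseudo-code is in Sec. A.

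### 3.3 Convergence Analysis

The following theorems are proved in Secs. B and C.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $L\Delta/\varepsilon^2\ge\sqrt N$. For every $m\ge1$, Collision Tracking stores $O(\min\{m,n\})$ vectors and succeeds with probability at least $1/2$ within*

$$T=\tilde O\Big(\frac{L\Delta}{\varepsilon^2}\,\tau(m)\Big)$$

*steps. If $\zeta<\infty$, each stored coordinate needs $O\big(\log\big(nd\,(2+(\sigma+\zeta+\sqrt{L\Delta})/\varepsilon)\big)\big)$ bits.*

**Theorem 2.** *Let $m\in[1,\infty]$, $L\Delta/\varepsilon^2\ge C\sqrt N$, and $d\ge C(n+L\Delta/\varepsilon^2)\log(2nSL\Delta/\varepsilon^2)$. Suppose that an algorithm with at most $md$ bits of memory succeeds with probability at least $1/2$ after $T$ steps on every instance satisfying Assumptions 1–4. Then*

$$T\ge\frac{c}{\log^4(2n)}\cdot\frac{L\Delta}{\varepsilon^2}\,\tau(m).$$

**Remark 1.** Dividing $m$ by the word size increases $\tau(m)$ by at most that factor. Hence the theorems match up to logarithms whenever the memory can hold a constant number of vectors.

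**Remark 2.** The hard instances use only additive isotropic Gaussian noise. Theorem 2 makes no linear-span assumption, so it covers compressed, sketched, and clustered tables.

### 3.4 Discussion

**Comparison with Full-Table Methods:** For $m\ge n$ and $\zeta=\infty$, the optimal complexity is

$$\tilde\Theta\Big(L\Delta\Big(\frac{\sigma^2}{\varepsilon^4}+\frac{\sqrt{n\sigma}}{\varepsilon^{5/2}}+\frac{\sqrt n}{\varepsilon^2}\Big)\Big).$$

The middle term shows that the costs of noise and client sampling do not simply add. For example, at $S=\sqrt n$ the earlier bounds in Table 1 are $n^{1/2}$ and $n^{2/3}$, and the correct value is $n^{5/8}$.

**Comparison with Small-Memory Methods:** If $m\le nS/N$, then $\tau(m)=S+N$, which is attained by plain averaging. In particular, no method with a constant number of finite-precision momentum buffers improves on averaging by more than logarithmic factors. For larger $m$, the terms $nS/m$ and $\sqrt{nN/m}$ describe the gain. The latter corresponds to a complexity of $\sqrt{n/m}\,L\Delta\zeta/\varepsilon^3$ when $\varepsilon\le\zeta\le\sqrt n\,\varepsilon$.

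**Comparison with Homogeneous Data:** Identical clients have cost $S$. By (1), and up to logarithms, heterogeneous clients have the same cost in exactly two cases: $N\lesssim S$, or both $m\gtrsim n$ and $S\gtrsim n^{2/3}$. Thus a nearly full table is necessary to cancel substantial heterogeneity completely, and it is sufficient only when the noise is large enough.

## 4 Conclusion

We determined the complexity of smooth non-convex optimization with one noisy gradient per randomly sampled client, for all levels of noise, heterogeneity, and memory. The characterization holds up to logarithmic factors, in high dimension, and for $L\Delta/\varepsilon^2\gtrsim\sqrt N$. It does not cover clients that evaluate gradients at several points in one visit. We leave the corresponding trade-off for noisy convex problems open.

## A Pseudo-Codes

Since $\tau(n)=O(\tau(\infty))$, we may assume $m\le n$. Set

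$$\Lambda:=2+\lceil\log_2n\rceil,\quad \varepsilon_0:=\frac{\varepsilon}{100\Lambda},\quad \eta:=\frac{\varepsilon_0}L,\quad S_0:=1+\Big\lceil\frac{\sigma^2}{\varepsilon_0^2}\Big\rceil,\quad \mu:=\Big\lfloor\frac m{2\Lambda}\Big\rfloor.$$

We use tables if $8S_0\le\min\{\mu,N\}$ and the minimum in (1) is attained by its second entry. Otherwise we set $J:=0$ and $H:=1$.

When tables are used, let $h$ and $H$ be the largest powers of two satisfying

$$h\le\min\Big\{\sqrt{S_0},\frac{\mu}{8S_0}\Big\},\qquad H\le\max\Big\{h,\frac14\sqrt{\frac{N\mu}n}\Big\}.$$

The periods are $h_0:=1$ and $h_j:=2^{j-1}h$ for $j=1,\dots,J$, where $h_J=H$. For $j\ge1$, set

$$k_j:=h_j/h_{j-1},\qquad b_j:=S_0+h_j^2,\qquad q_j:=\min\big\{\mu,\lceil2\sqrt{nb_jk_j}\rceil\big\}.$$

In both cases $H\le\sqrt N$ and $J+1\le\Lambda$. Let $R$ be the smallest multiple of $H$ with $R\ge L\Delta/\varepsilon_0^2$. The method has three subroutines.

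- **Anchor$(x)$.** If $N<n$, average $1+\lceil(\sigma^2+\zeta^2)/\varepsilon_0^2\rceil$ responses at $x$. Otherwise, average the results of $\lceil S_0/n\rceil$ passes. A pass queries $x$ until every client has appeared and averages the first response of each client.
- **Fill$(x,q)$.** Query $x$ until a set $\mathcal A$ of $q$ distinct clients has appeared. Store the first response $y_i$ of each $i\in\mathcal A$, and set $U:=\emptyset$.
- **Draw$(x)$.** Query $x$ until a client is accepted. A client in $\mathcal A\setminus U$ is always accepted. A client in $U$ is accepted with probability $(q-|U|)/(n-|U|)$. All others are rejected. Add the accepted client $i$ to $U$, and return its response minus $y_i$.

**Algorithm 1: Collision Tracking.** Start from $x_0=0$. For $r=0,\dots,R-1$:

1. If $H$ divides $r$, set $v_r:=\text{Anchor}(x_r)$.
2. Otherwise, let $j$ be the smallest level such that $h_j$ does not divide $r$. Set $v_r$ to $V_j$ plus the average of $b_j$ calls of $\text{Draw}(x_r)$ on table $j$.
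3. For each $j\ge1$ such that $h_j$ divides $r$, replace table $j$ by $\text{Fill}(x_r,q_j)$ and set $V_j:=v_r$.
4. Set $x_{r+1}:=x_r-\eta v_r/\|v_r\|$, with no move if $v_r=0$.

The output is $x_r$ for a uniform index $r\in\{0,\dots,R-1\}$ chosen in advance.

Responses and averages are rounded to a grid of spacing $\varepsilon_0/(4\sqrt d)$. Steps are rounded toward zero on a grid of spacing $\eta/(2\sqrt d)$. The sets $\mathcal A,U$ and all counters are functions of the seed and the index history.

## B Proof of Theorem 1

### B.1 Useful Lemmas

**Lemma 1.** *The clients accepted by Draw are i.i.d. uniform on $[n]$, jointly over all tables. On level $j$, the expected costs of Fill and Draw are at most $2q_j$ and $2n/q_j$.*

*Proof.* A table on level $j$ serves at most $b_jk_j$ draws. We have $2b_1k_1\le4S_0h\le\mu$. If a level $j\ge2$ exists, then $H^2\le\mu/16$, and so $2b_jk_j\le4(S_0+H^2)\le\mu$. Since $\mu\le n/4$, it follows that $2b_jk_j\le q_j\le n/4$. Thus $|U|\le q_j/2$ at all times, and the bound for Fill holds.

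Put $\varrho:=(q_j-|U|)/(n-|U|)$. An arriving client is accepted with probability

$$\frac{\varrho|U|+q_j-|U|}{n}=\varrho\ge\frac{q_j}{2n},$$

which gives the bound for Draw. Each fixed member of $U$ is the next accepted client with probability $(\varrho/n)/\varrho=1/n$. The remaining probability is spread uniformly over $\mathcal A\setminus U$. Given only the previously accepted clients, $\mathcal A$ is by symmetry a uniform $q_j$-set containing $U$. Hence the next accepted client is uniform on $[n]$.

Different tables read disjoint segments of the i.i.d. index stream. The end of each segment depends only on the indices and coins of its own table. We may therefore give each table an independent stream, which proves joint independence. ∎

**Lemma 2.** *For every $r$, $\mathbb E\|v_r-\nabla f(x_r)\|\le4\Lambda\varepsilon_0$.*

*Proof.* Before rounding, Anchor has mean squared error at most $\varepsilon_0^2$.

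For the analysis, suppose that Fill at $x$ generates an independent response $y_i=\nabla f_i(x)+e_i$ for every $i\in[n]$ and stores those in $\mathcal A$. The iterates then depend on the tables' index streams only through the accepted clients. By Lemma 1, the clients accepted in iteration $r$ are independent of $x_0,\dots,x_r$ and of all previously generated $e_i$.

Suppose that iteration $r$ uses a table on level $j$ filled in iteration $r'$. Then $\|x_r-x_{r'}\|\le\eta h_j$. The average of the draws estimates $\nabla f(x_r)-\nabla f(x_{r'})$, and its error has three parts.

- Client sampling and the new responses contribute a mean square of at most $(L^2\eta^2h_j^2+\sigma^2)/b_j\le\varepsilon_0^2$.
- The average of the sampled $e_i$ has mean square at most $\sigma^2/b_j+\sigma^2/n\le2\varepsilon_0^2$.
- Rounding contributes at most $\varepsilon_0$ in norm.

Thus the expected error of $v_r$ exceeds that of $v_{r'}$ by at most $4\varepsilon_0$. Iteration $r'$ uses a higher level or Anchor, so the recursion has depth at most $J\le\Lambda-1$. ∎

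**Lemma 3.** *The expected number of steps is $\tilde O(R\,\tau(m))$.*

*Proof.* Anchor costs $\tilde O(S+N)$ in expectation, because a pass takes at most $n(1+\ln n)$ expected steps.

Suppose first that no tables are used. If $8S_0>N$, then $N=\tilde O(S)$. If $8S_0>\mu$, then $m=\tilde O(S)$ and so $N=\tilde O(nS/m)$. In the remaining case $\tau(m)=S+N$. Hence $S+N=\tilde O(\tau(m))$ in all three cases.

Now suppose that tables are used. By Lemma 1, the expected cost of level $j$ per iteration is at most

$$\frac2{h_j}\Big(q_j+\frac{nb_jk_j}{q_j}\Big)\le\frac C{h_j}\Big(\sqrt{nb_jk_j}+\frac{nb_jk_j}\mu\Big).$$

For $j=1$, this is $O(\sqrt{nS_0/h}+nS_0/\mu)$. The choice of $h$ gives

$$\sqrt{nS_0/h}\le C\big(\sqrt nS_0^{1/4}+S_0\sqrt{n/\mu}\big)\le C\big(\sqrt nS_0^{1/4}+nS_0/\mu\big).$$

For $j\ge2$, the cost is $O(\sqrt{nS_0}/h+\sqrt n+nS_0/\mu+nH/\mu)$, and here $nH/\mu\le\sqrt{nN/\mu}$. Finally, $H\ge\frac18\sqrt{N\mu/n}$, so Anchor costs $\tilde O(S+\sqrt{nN/\mu})$ per iteration. Summing over the levels proves the claim. ∎

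### B.2 Main Proof

The rounded step $p_r:=x_r-x_{r+1}$ satisfies $\|p_r\|\le\eta$ and $\langle p_r,v_r\rangle\ge\eta\|v_r\|/2$. By smoothness,

$$f(x_{r+1})\le f(x_r)-\frac\eta2\|\nabla f(x_r)\|+\frac{3\eta}2\|v_r-\nabla f(x_r)\|+\frac{L\eta^2}2.$$

Summing over $r$ and using Lemma 2, we get

$$\mathbb E\|\nabla f(\hat x)\|\le\frac{2\Delta}{\eta R}+12\Lambda\varepsilon_0+L\eta\le14\Lambda\varepsilon_0=0.14\,\varepsilon.$$

Hence the output fails with probability at most $0.14$. Let $T$ be ten times the bound in Lemma 3. This budget is exceeded with probability at most $0.1$. Since $H\le\sqrt N\le L\Delta/\varepsilon^2$, we have $R=\tilde O(L\Delta/\varepsilon^2)$, so $T$ has the claimed order. The method stores $J(\mu+1)+O(1)=O(m)$ vectors.

If $\zeta<\infty$, then $\|\nabla f_i(x_r)\|\le\sqrt{2L\Delta}+L\eta R+\sqrt n\zeta$. With probability at least $0.9$, all $T$ noise vectors have norm at most $\sigma\sqrt{10T}$. On this event, all stored vectors and running sums fit in the stated word size. The total failure probability is at most $0.34$. ∎

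## C Proof of Theorem 2

Let $D:=\lfloor(d-1)/2\rfloor$. We work in $\mathbb R^{2D+1}$ and leave any remaining coordinate unused. We write $\mathcal N(v)$ for a centered Gaussian with covariance $(v/D)I$, in $\mathbb R^D$ or $\mathbb R^{2D+1}$ as appropriate.

### C.1 Technical Lemma

**Lemma 4.**

(a) *If $Q$ is Gaussian with covariance at most $(v/D)I$, then $\|\mathbb E_PX-\mathbb E_QX\|^2\le(2v/D)\,\mathrm{KL}(P\|Q)$.*

(b) *For every event $E$, $P(E)\le(\mathrm{KL}(P\|Q)+\ln2)/\ln(1/Q(E))$.*

(c) *Let $u\sim\mathcal N(1)$. Suppose that, given $u$ and a history $\mathcal F$, the vector $Y$ is Gaussian with mean $y+Bu$ and covariance $\Sigma\succeq(v/D)BB^\top$, where $y,B,\Sigma$ are determined by $\mathcal F$. Then $I(u;Y\mid\mathcal F)\le D/(2v)$.*

*Proof.* Part (a) is the Donsker–Varadhan inequality applied to linear functions. Part (b) is data processing applied to the indicator of $E$. For (c), the mutual information is at most the expected divergence from the Gaussian with mean $y$ and covariance $\Sigma$. This equals $\frac12\mathbb E[u^\top B^\top\Sigma^+Bu]\le D/(2v)$. ∎

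### C.2 Hard Instances

Fix smooth functions of one variable with the following properties.

- $a$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$, and equals $1$ on $[\frac12,\infty)$.
- $g=0$ on $[-\frac18,\frac18]$ and $-1\le g'\le0$. Also, $g'=-1$ on $(-\infty,-\frac14]\cup[\frac14,1]$ and $g'=0$ on $[2,\infty)$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.
- $\Psi$ is $1$-Lipschitz, and $\Psi(t)=|t|$ for $|t|\ge1$.
- $\psi$ is concave on $[0,\infty)$, equals $t$ on $[0,1]$, and is constant on $[2,\infty)$.

Define the clipping map $\rho_R(y):=R\,\psi(\|y\|/R)\,y/\|y\|$. It is the identity on the ball of radius $R$, has norm at most $2R$, and has second derivative $O(1/R)$. Its Jacobian is symmetric, with radial and tangential eigenvalues that lie in $[0,1]$ and are nondecreasing in $R$.

Write a point as $p=(s,x,w)\in\mathbb R\times\mathbb R^D\times\mathbb R^D$. Let $e_1,\dots,e_K$ be uniformly random orthonormal vectors, and let $u_1,\dots,u_K\sim\mathcal N(1)$. Put

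$$z_k:=\langle e_k,\rho_{R_x}(x)\rangle,\quad \hat w:=\rho_{R_w}(w),\quad a_k:=a(z_k),\quad \pi_k:=\chi(s-k)\,a_{k-1}(1-a_k),$$

with $a_0:=1$ and $a_{K+1}:=0$. The function shared by all clients is

$$\begin{aligned}F(p):={}&\tfrac12\|x\|^2+\tfrac12\|w\|^2+C_2\sum_kg(z_k)-\sum_ka_{k+1}\sin z_k\\&+C_1\Big[\Psi(s-1)+\sum_ka_k\big(\Psi(s-k-1)-\Psi(s-k)\big)\Big]\\&-\sum_k\pi_k\Big[\langle u_k,\hat w\rangle+(1+\sin z_k)\,a(\langle u_k,\hat w\rangle)\Big],\end{aligned}\tag{3}$$

where all sums run over $k\in[K]$. At most four of the factors $\chi(s-k)$ are nonzero at any point. We can therefore choose universal constants, in the following order, so that whenever all $\|u_k\|\le1.1$:

1. The $w$-gradient of the last line has norm at most $R_w-1$.
2. The $s$-derivative of the last line is at most $C_1-1$ in absolute value.
3. Apart from the quadratic and the $g$-terms, each $z_k$-derivative is at most $C_2-2$ in absolute value.

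Finally, set $R_x:=3C_2\sqrt K$.

Client $i$ holds $f_i:=F+P_i$. Each response contains fresh noise $\mathcal N(\tilde\sigma^2)$, where $\tilde\sigma:=\sigma/(32\varepsilon)$. Let $\kappa:=c_0/\log(2n)$ for a small universal constant $c_0$. We use three types of instance, and all random variables below are independent.

**Homogeneous.** Set $P_i:=0$ and $\lambda:=1$.

**Drifting.** Let $\mathcal H$ be the set of powers of two in $[4,4\sqrt N]$, and let $h_*:=\max\mathcal H\ge2\sqrt N$. Set $\lambda:=1$ and

$$P_i:=\sum_{h\in\mathcal H}\sum_{l=0}^Kh\,\chi(s/h-l)\,\langle\omega_{ihl},\rho_{hR_w}(w)\rangle-\sum_k\pi_k\big[\langle\xi_{ik},\hat w\rangle+\nu_{ik}\big].$$

Here $\omega_{ihl},\xi_{ik}\sim\mathcal N(\kappa^2)$, and $\nu_{ik}$ is a centered scalar Gaussian with variance $4R_w^2\kappa^2h_*^2/D$.

**Static.** For a parameter $\lambda\in[1,\sqrt N]$, set

$$P_i:=\langle o_i,p\rangle-\sum_k\pi_k\langle\xi_{ik},\hat w\rangle,\qquad o_i\sim\mathcal N(\kappa^2N),\quad\xi_{ik}\sim\mathcal N(\kappa^2\lambda^2).$$

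The last two types are used only when $\zeta\ge\varepsilon$.

### C.3 Proof Sketch

To reach a stationary point, the algorithm must find $e_1,\dots,e_K$ in order. It sees $e_k$ only after choosing a $w$ that has constant correlation with $u_k$. The problem thus splits into $K$ estimation stages.

In the drifting instance, $u_k$ is visible only when $s$ is near $k$. A response recorded at distance $h$ in the coordinate $s$ predicts the client's present offset only up to an error of order $h$, ignoring logarithms. If each stage takes $\theta$ steps, then a fraction $O(h\theta/n)$ of the clients have a record within distance $h$. The information per coordinate of $u_k$ is therefore about

$$\frac\theta N+\theta\sum_h\frac{h\theta/n}{S+h^2}\lesssim\frac\theta N+\frac{\theta^2}{n\sqrt S}.$$

In the static instance, the obstacle is memory. One stored sum could cancel the offsets of many clients if the algorithm knew which clients would return. Lemma 9 shows that this is impossible when the returns are random.

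### C.4 Useful Lemmas

**Lemma 5.** *Suppose that $0.9\le\|u_k\|\le1.1$ for all $k$. Then $F$ is $C$-smooth and $F(p)-F(0)\ge\|p\|-CK$. Moreover, $\|\nabla F(p)\|\ge\frac14$ whenever $|z_K|<\frac14$.*

*Proof.* Regard the non-quadratic part of (3) as a function of $(s,z,\hat w)$. Each summand has bounded first and second derivatives and involves at most two consecutive $z_k$. Near any point, all but $O(1)$ summands are independent of $(s,\hat w)$. Hence the Hessian has norm $O(1)$, the $\hat w$-gradient is $O(1)$, and the $z$-gradient has norm at most $2C_2\sqrt K$. The chain rule and the choice of $R_x$ give smoothness. The growth bound follows from $F(0)=C_1$ and $F\ge\frac12\|x\|^2+\frac12\|w\|^2+|s|-CK$.

If $\|x\|>R_x$ or $\|w\|>R_w$, the quadratic term gives $\|\nabla F\|\ge1$. Assume otherwise, so that both clipping maps act as the identity and have identity Jacobian. If some $z_j$ lies in $(-\infty,-\frac14]\cup[\frac14,1]$, then $\langle\nabla_xF,e_j\rangle\le z_j-2\le-1$.

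In the remaining case, each $j$ is *off* ($|z_j|<\frac14$) or *on* ($z_j>1$), and all $a_j$ are locally constant. For an off index $j$,

$$\langle\nabla_xF,e_j\rangle\le\tfrac14-0.9\big[a_{j+1}+\pi_j\,a(\langle u_j,w\rangle)\big].\tag{4}$$

We are done if an off index is followed by an on index. Otherwise, since $K$ is off, there is a $k\le K$ such that exactly the indices $j<k$ are on. The second line of (3) then equals $C_1\Psi(s-k)$, and $\pi_j=0$ for $j\ne k$.

If $|s-k|\ge1$, then $|\partial_sF|\ge1$. If $|s-k|<1$, then $\pi_k=1$, and (4) proves the claim when $\langle u_k,w\rangle\ge\frac12$. When $\langle u_k,w\rangle<\frac12$, we have $\langle\nabla_wF,u_k\rangle\le\frac12-\|u_k\|^2\le-0.31$, and so $\|\nabla_wF\|\ge\frac14$. ∎

**Lemma 6.** *Let $K:=\lfloor cL\Delta/(\lambda\varepsilon^2)\rfloor\ge1$. With probability at least $19/20$, a fixed rescaling of the instance satisfies Assumptions 1–4 and has no $\varepsilon$-stationary point with $|z_K|<\frac14$.*

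*Proof.* By Gaussian concentration and the assumption on $d$, the following hold together with probability at least $19/20$.

- Every $\|u_k\|$ lies in $[0.9,1.1]$, and every $|\nu_{ik}|$ is at most $\kappa$.
- Every Gaussian vector in the $P_i$, and each of their averages over $i$, has norm at most twice its root mean square.

A drift term of scale $h$ equals $h^2\chi(s/h-l)\langle\omega_{ihl},\rho_{R_w}(w/h)\rangle$. Its gradient is thus $O(\kappa h)$ and its Hessian is $O(\kappa)$. At most four terms per scale are active. For small $c_0$, it follows that, everywhere,

$$\|\nabla^2P_i\|\le C\lambda,\qquad\|\nabla P_i\|\le C\kappa\sqrt N,\qquad\Big\|\frac1n\sum_i\nabla P_i\Big\|\le C\kappa\le\frac18.$$

By Lemma 5, there is a universal $C_3$ such that each $f_i$ is $C_3\lambda$-smooth and $f(0)-\inf f\le C_3K$. Also, $\|\nabla f\|\ge\frac18$ when $|z_K|<\frac14$.

Rescale to $16\varepsilon r_0f_i(\cdot/r_0)$ with $r_0:=16C_3\lambda\varepsilon/L$, which multiplies all responses by $16\varepsilon$. The smoothness constant becomes $L$, and the gap is at most $256C_3^2\lambda\varepsilon^2K/L\le\Delta$. The noise variance is at most $3(16\varepsilon\tilde\sigma)^2\le\sigma^2$. When $P_i\ne0$, we have $N\varepsilon^2\le2\zeta^2$, so the heterogeneity is at most $C\kappa^2N\varepsilon^2\le\zeta^2$. The gradient bound becomes $2\varepsilon$. ∎

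We now work in the unscaled coordinates and define an *ideal run*. Let $f_i^k$ be $f_i$ with $g(z_j)$ and $a_j$ replaced by zero for all $j\ge k$. The run starts in stage 1. In stage $k$, queries are answered by noisy gradients of $f_i^k$. The stage ends after the first query with $\langle u_k,\hat w\rangle\ge\frac14$ has been answered.

Fix $\theta\in(0,n+S]$ and $T\le K\theta/2$. A stage is *short* if it ends by step $T$ and lasts at most $\theta$ steps.

**Lemma 7.** *If $\frac1K\sum_k\Pr(\text{stage }k\text{ is short})\le\frac1{20}$, then the algorithm succeeds with probability less than $1/2$ on some instance satisfying Assumptions 1–4.*

*Proof.* Treat the output as query $T+1$. No answer before the last one of stage $k$ involves $e_k,\dots,e_K$. Thus, given $e_1,\dots,e_{k-1}$, these vectors are independent of whether query $t$ belongs to stage $k$ and, if it does, of its value. By concentration on the sphere, for each $j\ge k$,

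$$\Pr\big(\text{query }t\text{ is in stage }k\text{ and }|z_j|\ge\tfrac18\big)\le2e^{-cD/K}.$$

The union over $t,k,j$ has probability at most $1/20$. Outside it, $f_i^k=f_i$ near every query of stage $k$, so the ideal and real runs agree until stage $K$ ends. If that stage has not ended by step $T$, the output has $|z_K|<\frac18$.

If stage $K$ ends by step $T$, then at least $K/2$ stages are short. By Markov's inequality, this has probability at most $1/10$. Conditional on the event of Lemma 6, the success probability is therefore at most $3/19$. ∎

No stage is short when $\theta<1$, so we assume $\ell:=\lfloor\theta\rfloor\ge1$ below.

If stage $k$ begins by step $T$, define its *extension* as follows. Run $\ell$ steps from the start of the stage, using $f_i^k$ with the term containing $a(\langle u_k,\hat w\rangle)$ deleted. Continue the algorithm arbitrarily after step $T$. The extension makes the same queries as stage k for as long as that stage lasts. Hence, if the stage is short, the extension has a *hit*, meaning a query with $\langle u_k,\hat w\rangle\ge\frac14$.

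In the extension, $u_k$ and $\xi_{ik}$ enter a response only through $B(u_k+\xi_{ik})$, where

$$Bu:=-\nabla_p\big(\pi\langle u,\hat w\rangle\big),\qquad\pi:=\chi(s-k)a_{k-1}.\tag{5}$$

The matrix $B$ is determined by the query and $e_{k-1}$, and $\|B\|\le\beta$ for a universal constant $\beta$. The variables $u_k,\xi_{ik},\nu_{ik}$ do not affect earlier stages.

### C.5 Main Proof

**Lemma 8 (Unlimited memory).** *For every algorithm, the condition of Lemma 7 holds on the homogeneous instance with $\theta=cS$, and on the drifting instance with $\theta=c\kappa^2\min\{N,\sqrt nS^{1/4}\}$.*

*Proof.* Say that a query to client $i$ *touches* $\omega_{ihl}$ if $|s/h-l|<2$. At the start of stage $k$, condition on the following: the seed; all $e_j,u_j,\xi_{ij},\nu_{ij}$ with $j<k$; the past indices and noises; and all touched coefficients. A response depends only on the coefficients that its query touches. Thus the untouched coefficients retain their independent Gaussian laws. Condition also on the $\ell$ indices of the extension.

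Let $I_k$ be the conditional mutual information between $u_k$ and the responses of the extension. Set $I_k:=0$ if the stage does not begin by step $T$. If $u_k$ were independent of the responses, a hit would have probability at most $\ell e^{-cD}$. Lemma 4(b) gives

$$\Pr(\text{stage }k\text{ is short})\le C(\mathbb EI_k+1)/D.\tag{6}$$

*Homogeneous instance.* If $\sigma<\varepsilon$, then $\theta<1$. Otherwise Lemma 4(c), with $v=\tilde\sigma^2/\beta^2$, gives $I_k\le CD\ell/S$. The claim follows from (6).

*Drifting instance.* For $h\in\mathcal H$, call $\omega_{ihl}$ *central* for stage $k$ if $l=\lfloor k/h+\frac12\rfloor$. Since $h\ge4$, we then have $\chi(s/h-l)=1$ whenever $|s-k|\le2$. Let $h_i$ be the largest scale at which client $i$'s central coefficient is untouched at the start of the stage. Set $h_i:=0$ if there is no such scale. We bound $I_k$ by the chain rule, revealing additional variables when convenient.

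First consider a client that appears more than once in the extension. Reveal all its $\omega_{ihl}$ and $\nu_{ik}$, which are independent of $u_k$. If $\sigma\ge\varepsilon$, reveal $\xi_{ik}$ too and apply Lemma 4(c) to the fresh noise. If $\sigma<\varepsilon$, reveal $u_k+\xi_{ik}$ instead, at a cost of at most $D/(2\kappa^2)$. Its responses then carry no further information. In both cases, the cost is at most $CD/(\kappa^2S)$ per response. The expected number of such responses is at most $\ell^2/n$.

Next consider a client that appears exactly once. If $|s-k|\ge2$, then $B=0$. Otherwise, write $B=B_1+B_2$, where $B_1u=-\langle u,\hat w\rangle\nabla\pi$ and $B_2u$ is $-\pi\nabla\rho_{R_w}(w)u$ in the $w$-coordinates. Given $u_k$ and the past, the response is Gaussian. Its covariance $\Sigma$ includes the following independent contributions:

- $(\kappa^2/D)BB^\top$ from $\xi_{ik}$, and $(\tilde\sigma^2/D)I$ from the fresh noise;
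- at least $(\kappa^2h_i^2/D)B_1B_1^\top$ from $\nu_{ik}$, since $\|\hat w\|\le2R_w$;
- at least $(\kappa^2h_i^2/D)B_2B_2^\top$ from the central coefficient of scale $h_i$, since the eigenvalues of $\nabla\rho_R$ are nondecreasing in $R$.

Because $BB^\top\preceq2B_1B_1^\top+2B_2B_2^\top$, we obtain $\Sigma\succeq c\kappa^2(S+h_i^2)BB^\top/D$. By Lemma 4(c), this response costs at most $CD/(\kappa^2(S+h_i^2))$.

Let $Q_{kh}$ be the number of clients whose central coefficient of scale $h$ for stage $k$ is touched in the first $T$ steps of the ideal run. If $h_i<h_*$, the central coefficient of the next scale above $h_i$ is touched. Therefore

$$\frac1n\sum_i\frac1{S+h_i^2}\le\frac1N+\frac{17}n\sum_{h\in\mathcal H}\frac{Q_{kh}}{S+h^2}.$$

A query touches at most four coefficients of scale $h$, and each is central for at most $h$ stages. Hence $\sum_kQ_{kh}\le4hT\le2hK\theta$. Summing geometric series gives $\sum_{h\in\mathcal H}h/(S+h^2)\le C/\sqrt S$. The indices of the extension are uniform and independent of the $h_i$, so

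$$\frac1K\sum_k\mathbb EI_k\le\frac{CD}{\kappa^2}\Big(\frac\theta N+\frac{\theta^2}{n\sqrt S}\Big).$$

Together with (6), this proves the claim. ∎

The next lemma is the only place where the memory bound is used.

**Lemma 9 (Limited memory).** *Let $Z_i=(\xi_i,Z_i')$ for $i\in[n]$, where all $\xi_i\sim\mathcal N(v)$ and $Z_i'$ are independent centered Gaussian vectors. Consider a process with at most $2^{M'}$ states. Assume that its initial state and $(Z_i')_i$ are jointly independent of $(\xi_i)_i$.*

*After a sequence $\mathbf i$ of clients, the process is in a state $W^{\mathbf i}$. If client $i$ arrives next, the new state is a function of $\mathbf i$, $i$, $W^{\mathbf i}$, and*

$$Y_i^{\mathbf i}:=B\xi_i+B'Z_i',$$

*where $B,B'$ are functions of $(\mathbf i,i,W^{\mathbf i})$. Assume that $\|B\|\le\beta$ and $B'\,\mathrm{Cov}(Z_i')B'^\top\succeq(v'/D)I$ always hold, and that $\mathbb E\|Y_i^{\mathbf i}\|^2\le y^2$ for all $\mathbf i,i$.*

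*Let the clients arrive according to independent unit-rate Poisson processes on $[0,\alpha]$, independent of everything else, where $\alpha\le1$. Then every function $\phi$ of the final state and the client sequence with $\|\phi\|\le1$ satisfies*

$$\frac1v\,\mathbb E\Big\langle\phi,\sum_i\xi_i\Big\rangle\le C\sqrt{\alpha\Big(\frac{M'}{vD}+\frac{n\beta^2y^2}{v'^2}\Big)}.$$

*Proof.* We replace each $\xi_i$ by a vector $X_i$ with the same correlation with $\phi$. We then show that the $X_i$ are orthogonal and small.

Let $t_i$ be the last arrival time of client $i$, with $t_i:=0$ if it never arrives. Let $\gamma_i$ be independent fair bits. For $t\in(0,\alpha]$, define

$$\mathcal S_t:=\{i:t_i\ge t\text{ or }\gamma_i=1\}.$$

These sets decrease in $t$, and $\mathcal S_t$ contains every client that arrives at or after $t$.

For a fixed sequence $\mathbf i$ and a fixed set $A\not\ni i$, consider $\mathbb E[\xi_i\mid W^{\mathbf i},Y_i^{\mathbf i},Z_A]$. Let $\hat\xi_{i,t}$ be this vector with $\mathbf i$ equal to the sequence of arrivals strictly before $t$ and $A=\mathcal S_t\setminus\{i\}$. Define a signed measure on $(0,\alpha]$ and a vector by

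$$\mu_i(dt):=\delta_{t_i}(dt)-2\gamma_i\mathbf 1[t_i<t]\,dt,\qquad X_i:=\int_{(0,\alpha]}e^{\alpha-t}\,\hat\xi_{i,t}\,\mu_i(dt).$$

Given all arrivals and bits, $\hat\xi_{i,t}$ has mean square at most $v$, and $\mu_i$ has total variation at most $3$. Thus all expectations below are finite.

*Step 1: $\mathbb E\langle\phi,X_i\rangle=\mathbb E\langle\phi,\xi_i\rangle$.* Condition on all arrivals and bits. If $t\ge t_i$, then $\phi$ is determined by the state just before $t$, the observation that client $i$ would give at $t$, and $Z_{\mathcal S_t\setminus\{i\}}$. Hence $\langle\phi,\hat\xi_{i,t}\rangle$ and $\langle\phi,\xi_i\rangle$ have the same conditional mean. Call it $c_i$, and note that it does not depend on the bits.

If $t_i=0$, then $c_i=0$. Otherwise, averaging over $\gamma_i$ shows that the conditional mean of $\langle\phi,X_i\rangle$ is

$$c_i\Big(e^{\alpha-t_i}-\int_{t_i}^\alpha e^{\alpha-t}dt\Big)=c_i.$$

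*Step 2: $\mathbb E\langle X_i,X_j\rangle=0$ for $i\ne j$.* Let $\Phi(t)$ be an integrable process that does not depend on $\gamma_j$ and depends on client $j$'s arrivals only through those before $t$. The Mecke formula (Last & Penrose, 2017, Theorem 4.1) states that $\mathbb E\sum_{t\in\Pi}G(t,\Pi)=\int\mathbb E\,G(t,\Pi\cup\{t\})\,dt$ for a unit-rate Poisson process $\Pi$. Together with independence of increments, it gives

$$\mathbb E\big[\Phi(t_j)\mathbf 1[t_j>0]\big]=\int_0^\alpha e^{-(\alpha-t)}\,\mathbb E\Phi(t)\,dt=\mathbb E\int_0^\alpha2\gamma_j\mathbf 1[t_j<t]\,\Phi(t)\,dt.\tag{7}$$

In particular, $\mathbb E\int\Phi\,d\mu_j=0$.

Expand $\langle X_i,X_j\rangle$ as an integral against $\mu_i(dt')\mu_j(dt)$. The diagonal is almost surely a null set. The part with $t'<t$ equals $\int\Phi\,d\mu_j$ for

$$\Phi(t)=e^{\alpha-t}\Big\langle\hat\xi_{j,t},\int_{(0,t)}e^{\alpha-t'}\hat\xi_{i,t'}\,\mu_i(dt')\Big\rangle.$$

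This expression depends on $\gamma_j$ and on client $j$'s arrivals in $[t,\alpha]$ only through whether $j\in\mathcal S_{t'}$. For $|\mu_j|$-almost every $t$, we have $j\in\mathcal S_t\subseteq\mathcal S_{t'}$. We may therefore insert $j$ into every $\mathcal S_{t'}$ without changing the integral. After this change, (7) applies and the expectation is zero. The part with $t<t'$ is symmetric.

*Step 3: Bounding the norms.* By the first equality in (7) and the Cauchy–Schwarz inequality,

$$\mathbb E\|X_i\|^2\le10e^2\int_0^\alpha\mathbb E\|\hat\xi_{i,t}\|^2dt.\tag{8}$$

Fix $\mathbf i$ and $A\not\ni i$, and omit the superscript $\mathbf i$. Given $(W,Z_A)$, the matrices $B,B'$ are fixed. Compare the conditional law of $Z_i$ with its Gaussian prior. Under the prior, $\xi_i$ given $Y_i$ is Gaussian, with covariance at most $(v/D)I$ and mean of norm at most $v\beta\|Y_i\|/v'$. By the chain rule and data processing, the expected divergence between the two laws of $\xi_i$ given $Y_i$ is at most $I(Z_i;W,Z_A)$. Lemma 4(a) yields

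$$\mathbb E\big\|\mathbb E[\xi_i\mid W,Y_i,Z_A]\big\|^2\le\frac{4v}DI(Z_i;W,Z_A)+\frac{2v^2\beta^2y^2}{v'^2}.\tag{9}$$

Let $\mathcal S$ contain each client independently with probability $\varrho$, and put $\varphi(\varrho):=\mathbb E_{\mathcal S}I(W;Z_{\mathcal S})$. Differentiating this polynomial and using the independence of the $Z_i$, we get

$$\varphi'(\varrho)=\sum_i\mathbb E_{\mathcal S}\,I(Z_i;W,Z_{\mathcal S\setminus\{i\}}).$$

The right-hand side is nondecreasing in $\varrho$. Hence $(1-\varrho)\varphi'(\varrho)\le\varphi(1)\le M'$.

The set $\mathcal S_t$ is independent of the arrivals before $t$, of $Z$, and of the initial state. It has the law of $\mathcal S$ with $1-\varrho=\frac12e^{-(\alpha-t)}\ge\frac1{2e}$. Summing (9) over $i$ therefore gives

$$\sum_i\mathbb E\|\hat\xi_{i,t}\|^2\le\frac{8evM'}D+\frac{2nv^2\beta^2y^2}{v'^2}.$$

By Steps 1 and 2, $\mathbb E\langle\phi,\sum_i\xi_i\rangle\le(\sum_i\mathbb E\|X_i\|^2)^{1/2}$. Applying (8) completes the proof. ∎

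**Lemma 10.** *Suppose that $S\le N$ and that the algorithm has at most $md$ bits of memory. The condition of Lemma 7 holds on the static instance with $\theta=c\kappa^4\min\{N,\,n(\lambda^2+S)/m\}$.*

*Proof.* Fix $k$ and write $u:=u_k$. We may assume that the earlier stages read one infinite stream of indices and noises, and that the extension reads an independent stream.

*Representing the noise.* Let $r:=\lceil\log_2(100n)\rceil$. Abort the extension if a client appears for the $(r+1)$-th time. Since $\ell\le n$, this happens with probability at most $n/(r+1)!\le0.01$.

At the $j$-th appearance of client $i$, realize the fresh noise as

$$B\eta_{ij}+(I-BB^\top/\beta^2)^{1/2}\eta_{ij}',\qquad\eta_{ij}\sim\mathcal N(\tilde\sigma^2/\beta^2),\quad\eta'_{ij}\sim\mathcal N(\tilde\sigma^2).$$

Given the past, this has the required law $\mathcal N(\tilde\sigma^2)$. Define

$$\bar\eta_i:=\frac1r\sum_{j\le r}\eta_{ij},\qquad\xi_i:=\xi_{ik}+\bar\eta_i,\qquad Z_i':=\big(o_i,(\eta_{ij}-\bar\eta_i)_{j\le r},(\eta'_{ij})_{j\le r}\big).$$

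Then $\xi_i$ is independent of $Z_i'$, and $\xi_i\sim\mathcal N(v)$ with

$$v=\kappa^2\lambda^2+\frac{\tilde\sigma^2}{\beta^2r}\ge c\kappa^2(\lambda^2+S).$$

By (5), a response equals $B(u+\xi_i)+B'Z_i'$ plus a term determined by the query, the client, and the variables of earlier stages. The vector $B'Z_i'$ contains the summand $o_i$, so we may take $v'=\kappa^2N$. Since $\lambda^2\le N$ and $S\le N$, we may take $y^2=CN$.

*Recording a hit.* Draw an independent $u'\sim\mathcal N(\Gamma^2)$, where $\Gamma$ is a large constant. Freeze the extension at the first query with $\langle u+u',\hat w\rangle\ge\frac18$, keeping the memory content and the step number. Generate the clients by Poisson processes with horizon $\alpha:=\ell/n$. Let $\phi:=\hat w/(2R_w)$ at the frozen query. Set $\phi:=0$ if the extension does not begin, or does not freeze before it aborts, completes $\ell$ steps, or reaches the horizon. After it stops, the state ignores all observations, which we take to be $o_i$.

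The vector $\phi$ depends on $(u,u',(\xi_i)_i)$ only through $u+u'$ and the vectors $u+\xi_i$. The centered Gaussian vector $u-u'/\Gamma^2-\sum_i\xi_i/v$ is uncorrelated with all of them, so it is independent of $\phi$. Therefore

$$\mathbb E\langle\phi,u\rangle\le\frac1\Gamma+\frac1v\mathbb E\Big\langle\phi,\sum_i\xi_i\Big\rangle.$$

To apply Lemma 9, condition on $u$, $u'$, the seed, the earlier stream, and all $e_j,u_j,\xi_{ij}$ with $j<k$. The state consists of the memory, the starting time of the stage, and the freezing step. Its initial value is a function of $(o_i)_i$, and it needs $M'\le md+C\log(T+\ell+2)\le CmD$ bits. We obtain

$$\mathbb E\langle\phi,u\rangle\le\frac1\Gamma+C\sqrt{\frac{\ell m}{\kappa^2n(\lambda^2+S)}+\frac\ell{\kappa^4N}}.\tag{10}$$

*Bounding the hit probability.* Without freezing, the queries are independent of $u'$. Thus all of them satisfy $|\langle u',\hat w\rangle|\le\frac1{16}$, except with probability $\delta\le2\ell e^{-cD/\Gamma^2}$. Outside this exceptional event, $\langle\phi,u\rangle\ge0$. If, in addition, the stage is short, there is no abort, and there are at least $\ell$ arrivals, then $\langle\phi,u\rangle\ge1/(32R_w)$.

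The number of arrivals is Poisson with integer mean $\ell$ and is independent of the index stream. It is at least $\ell$ with probability at least $1/2$. On the exceptional event, we use $\langle\phi,u\rangle\ge-\|u\|$ and the Cauchy–Schwarz inequality. This gives

$$\mathbb E\langle\phi,u\rangle\ge\frac1{32R_w}\Big(\frac{\Pr(\text{stage }k\text{ is short})-0.01}2-\delta\Big)-\sqrt\delta.$$

Choose $\Gamma$ large, the constant in $\theta$ small, and the constant in the dimension assumption large. Comparing with (10) gives $\Pr(\text{stage }k\text{ is short})\le1/20$. ∎

**Proof of Theorem 2.** By Lemmas 6 and 7, each admissible $\theta$ forces

$$T>\frac{K\theta}2\ge c\,\frac{L\Delta}{\varepsilon^2}\cdot\frac\theta\lambda.$$

The homogeneous instance gives $\theta/\lambda=cS$. This suffices if $\zeta<\varepsilon$ or $S>N$, because then $\tau(m)\le3S$.

Otherwise, the drifting instance gives $\theta/\lambda=c\kappa^2\min\{N,\sqrt nS^{1/4}\}$. These two bounds suffice if $m>n$, because then $nS/m\le S$ and $\sqrt{nN/m}\le\sqrt n$.

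Finally, let $m\le n$. Lemma 10 with $\lambda=1$ gives $\theta/\lambda\ge c\kappa^4\min\{N,nS/m\}$. With $\lambda^2=\max\{1,Nm/n\}\le N$, it gives $\theta/\lambda\ge c\kappa^4\min\{N,\sqrt{nN/m}\}$. Since

$$\tau(m)\le S+\min\{N,\sqrt nS^{1/4}\}+\min\Big\{N,\frac{nS}m\Big\}+\min\Big\{N,\sqrt{\frac{nN}m}\Big\},$$

the largest of the four bounds is at least $c\kappa^4\tau(m)$. Substituting $\kappa=c_0/\log(2n)$ proves the theorem. ∎
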